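# Support Vector Exchange in Strongly Connected Networks Takes Θ(log log n) Rounds on Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—The distributed parallel support vector machine (DPSVM) trains a global classifier by letting the sites of a strongly connected network (SCN) exchange support vectors. It is known to terminate, and in experiments it does so after very few rounds. We determine the order of this number for random data whose size is proportional to their dimension $n$. The topology enters through one parameter $\rho$, the maximum cycle mean of the distance matrix of the network. For a broad class of distributions and every placement of the data, all sites hold the exact optimum after $\rho\log_{4/3}\log n+O(1)$ rounds. For the hard margin on separable Gaussian data, $(1-o(1))\rho\log_{3/2}\log n$ rounds are necessary. This lower bound is attained on the fully connected network, and on every SCN if the sites relay what they receive. In particular, a random dense network provably needs fewer rounds than the cascade network.

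**Index Terms**—Average-case analysis, convergence speed, distributed data mining, strongly connected networks (SCNs), support vector machine (SVM).

## I. INTRODUCTION

A support vector machine (SVM) is determined by its support vectors (SVs). This suggests a simple way to train it on distributed data: each site solves a local problem, sends the SVs to its neighbors, and solves again. The cost of the method depends on how often this must be repeated.

Graf *et al.* arranged the sites in a binary tree with feedback, the cascade SVM, and observed that a few passes suffice [1]. Lu, Roychowdhury, and Vandenberghe introduced the DPSVM and proved finite convergence on every SCN [2]. They noted that their proof gives no speed, and they found experimentally that random dense networks beat the cascade while rings are slow. Notarstefano and Bullo [3] and Carlone *et al.* [4] proved finite convergence of related methods for abstract and random convex programs, and they also report fast convergence in simulations. To our knowledge, no proved bound explains these observations.

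Worst-case rates are known for other algorithms, based on Clarkson's random sampling [5]–[7]. Their round bounds are at least linear in the combinatorial dimension, which is of order $n$ for a hard-margin linear SVM in $\mathbf R^n$. Distributed dual ascent [8] and multiround estimators [9] have guarantees for reaching a numerical or statistical tolerance rather than the exact optimum.

In this paper, we analyze SV exchange itself. For the hard margin on separable Gaussian data, the number $T$ of DPSVM rounds on any fixed SCN $G$ satisfies

$$2.46\,\rho(G)\log\log n\ \le\ T\ \le\ 3.48\,\rho(G)\log\log n$$

with probability tending to one. Logarithms are natural unless a base is shown. The upper bound also covers the soft margin, non-Gaussian data, adversarial placement, and the original cascade SVM. With relaying, we obtain the exact constant $1/\log(3/2)$.

The basic idea is that a nearly optimal site withholds a true SV only when that vector is close to a tie. Such vectors are few and have small multipliers, so the error they cause elsewhere is of higher order. A similar mechanism makes semismooth Newton methods superlinear [10], [11]. Our proofs also borrow leave-one-out arguments [12], sparse singular value bounds [13], and the exchangeability argument behind the sampling lemma [14].

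Section II defines the model and the algorithm. Section III shows that the random training problem is well conditioned near its optimum. The bounds on $T$ are proved in Section IV and applied to specific networks in Section V. Section VI lists what remains open.

## II. DISTRIBUTED SUPPORT VECTOR MACHINE

### A. Problem

Let $G$ be a fixed SCN on $L\ge2$ sites, with directed distance $\operatorname{dist}$ and diameter $D$.

*Definition 1:* The *tour mean* of $G$ is

$$\rho=\rho(G)=\max\ \frac1k\sum_{j=1}^k\operatorname{dist}(l_j,l_{j+1}),$$

where the maximum is over $k\ge2$ and distinct sites $l_1,\dots,l_k$, with $l_{k+1}=l_1$.

Thus $D/2<\rho\le D$, and $\rho$ can be computed by Karp's algorithm [15]. A sequence $l_0,\dots,l_r$ with $l_j\ne l_{j+1}$ splits into tours and fewer than $L$ further steps. Hence

$$\sum_{j<r}\operatorname{dist}(l_j,l_{j+1})\le\rho r+LD.\tag{1}$$

The data are independent and identically distributed pairs $(x_i,y_i)\in\mathbf R^n\times\{\pm1\}$, $i\in[N]=\{1,\dots,N\}$. A *placement* is a partition of $[N]$ into sets $I_1,\dots,I_L$ owned by the sites. Put $z_i=y_ix_i$ and $a_i=z_i/\sqrt n$, and let $A$ have rows $a_i^T$. A set used as a subscript selects rows or coordinates.

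We let $n\to\infty$ with $1/K\le N/n\le K$, where $K$ is an arbitrary constant. Let $\gamma$ be the regularization parameter. We assume the following for all unit vectors $\theta$.

- **A1.** $\mathbf E\exp((\theta^Tz)^2/K^2)\le2$.
- **A2.** The vector $z$ has a density bounded by $K^n$, and $\theta^Tz$ has a density bounded by $K$.
- **A3.** Either (*soft margin*) $1/K\le\gamma\le K$ and $\operatorname{Var}f(z)\le K$ for all 1-Lipschitz $f$, or (*hard margin*) $\gamma=\infty$ and $\theta_0^Tz>0$ almost surely for some unit vector $\theta_0$.

For example, let $x\sim\mathcal N(0,\Sigma)$, with the eigenvalues of $\Sigma$ bounded away from $0$ and $\infty$. The law of $z$ is at most twice the law of $x$. So the soft-margin assumptions hold for *every* labeling rule, noisy or not. The hard-margin assumptions hold for $y=\operatorname{sign}(\theta_0^Tx)$.

### B. Support Vector Machine

We use the linear SVM without a separate bias. For $S\subseteq[N]$, the primal problem minimizes

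$$P_S(w)=\tfrac12\|w\|^2+\gamma\sum_{i\in S}(1-a_i^Tw)_+,$$

where $\infty\cdot0=0$. The dual maximizes $H(\alpha)=\mathbf 1^T\alpha-\frac12\|A^T\alpha\|^2$ over vectors $0\le\alpha\le\gamma\mathbf 1$ supported on $S$. Denote the common optimal value by $h(S)$, the solutions by $\alpha(S)$ and $w(S)=A^T\alpha(S)$, and the SV set by $V(S)=\{i:\alpha_i(S)>0\}$.

Almost surely, the vectors $a_i$ on any hyperplane $a^Tw=1$ are linearly independent, so $\alpha(S)$ is unique. Also almost surely, $a_i^Tw(S)>1$ for $i\in S\setminus V(S)$, because then $w(S)=w(S\setminus\{i\})$ and the latter is independent of $a_i$.

A star refers to $S=[N]$, and $P=P_{[N]}$. We write

$$g(S)=h^*-h(S),\quad \mu_i=a_i^Tw^*,\quad w^{-i}=w([N]\setminus\{i\}),\quad v_i=1-a_i^Tw^{-i},$$

and $F_\eta=\{i:\eta\le\alpha_i^*\le\gamma-\eta\}$.

*Lemma 1—Basic Inequalities:*

a) If $V(S)\subseteq S'$, then $\|w(S')-w(S)\|^2\le2(h(S')-h(S))$.

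b) We have $h(S')-h(S)\le\sum_i(\alpha_i(S')-\alpha_i(S))(1-a_i^Tw(S))$, and the terms with $i\in S$ are nonpositive. In particular,
$$g(S)\le\sum_{i\notin S}\alpha_i^*(1-a_i^Tw(S)).$$

c) If $0\le\alpha\le\gamma\mathbf 1$, then $h^*-H(\alpha)=\frac12\|A^T(\alpha-\alpha^*)\|^2+\sum_i|\mu_i-1|\,|\alpha_i-\alpha_i^*|$.

d) For $\eta>0$ and all $u$, we have $P(w^*+u)-P(w^*)\ge\frac12\|u\|^2+\eta\|A_{F_\eta}u\|_1$.

*Proof:* For a), note that $P_{S'}\ge P_{V(S)}$. The latter function is 1-strongly convex, with minimum $h(S)$ at $w(S)$. Part b) follows from the concavity of $H$ and the Karush–Kuhn–Tucker (KKT) conditions for $S$. For c), expand $H$ at $\alpha^*$ and use the KKT conditions. The left side of d) equals

$$\tfrac12\|u\|^2+\sum_i\big[\gamma(1-\mu_i-a_i^Tu)_+-\gamma(1-\mu_i)_++\alpha_i^*a_i^Tu\big].$$

Every bracket is nonnegative. For $i\in F_\eta$, we have $\mu_i=1$, and the bracket is at least $\eta|a_i^Tu|$. ∎

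### C. Algorithm

In round $t=0,1,\dots$, site $l$ solves the SVM on a working set $S^{t,l}$. Write $w^{t,l}$, $V^{t,l}$, and $g^{t,l}$ for its classifier, SV set, and gap. An *exchange scheme* is any rule with $I_l\subseteq S^{t,l}$ for all $t$, and $V^{t,m}\subseteq S^{t+1,l}$ for every edge $m\to l$.

The synchronous DPSVM of [2] is the scheme

$$S^{0,l}=I_l,\qquad S^{t+1,l}=S^{t,l}\cup\bigcup_{m\to l}V^{t,m}.$$

In the *relaying DPSVM*, site $m$ also passes on $S^{t,m}\setminus I_m$. The two algorithms coincide on the fully connected network. Let $T$ be the first round from which on $w^{t,l}=w^*$ at every site.

For both versions of the DPSVM, let

$$U^{t,m}=I_m\setminus\bigcup_{s\le t}V^{s,m}$$

be the set of vectors that their owner $m$ has not yet released.

*Lemma 2—Missing Vectors:*

a) In every exchange scheme and for $t\ge D$, each $i\notin S^{t,l}$ lies in $S^{s,m}\setminus V^{s,m}$ for some $m\ne l$, where $s=t-\operatorname{dist}(m,l)$.

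b) In both versions of the DPSVM, $U^{t,m}$ is disjoint from $S^{t+\operatorname{dist}(m,l),\,l}$ for $l\ne m$. With relaying, the latter set contains $I_m\setminus U^{t,m}$.

c) In both versions, let $i\in I_m$, and let $\tilde w^{s,m}$ be the classifiers of the run from which $i$ is deleted. Then $i\in U^{t,m}$ if and only if $a_i^T\tilde w^{s,m}>1$ for all $s\le t$. In that case, the two runs have the same classifiers and SV sets through round $t$.

*Proof:* For a), follow a shortest path from the owner of $i$ to $l$, one edge per round, arriving in round $t$. At the last site on the path that holds $i$ when visited, $i$ is not an SV.

For b), a vector crosses at most one edge per round. With relaying, a released vector is never delayed.

For c), use induction on $s$. Until $i$ is released, the two runs differ only by the presence of $i$ at site $m$. By the KKT conditions, $i$ is then a non-SV in round $s$ exactly when $a_i^T\tilde w^{s,m}>1$, and in that case the solutions agree. ∎

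## III. REGULARITY OF THE TRAINING PROBLEM

For $N>n$, the Gram matrix is singular. We show that the dual nevertheless behaves like a strongly concave function at $\alpha^*$. Constants $C,c>0$ may change from line to line. They may depend on $K$, on $G$, and on a prescribed failure probability $p$, but never on $n$.

*Lemma 3—Conditioning:* There is $C_0=C_0(K)\ge1$, and for each $0<\varepsilon<1/4$ there are $\sigma,C_\varepsilon>0$, such that the following hold with probability tending to one.

a) $\|A\|\le C_0$.

b) $\|A^T\delta\|\ge\sigma\|\delta\|$ whenever $\delta$ has at most $(1-\varepsilon)n$ nonzero entries. Moreover, for all $\delta$ and all $B\subseteq[N]$ with $|B|\le(1-2\varepsilon)n$,

$$\|\delta\|\le C_\varepsilon\big(\|A^T\delta\|+\|\delta_{B^c}\|_1/\sqrt n\big).\tag{2}$$

c) $h^*\le\|\alpha^*\|_1\le C_0n$, and $w^*$ and all $w^{-i}$ have norm at least $\sqrt n/C_0$.

*Proof:* For fixed $u$ and $J\subseteq[N]$, A1 and Markov's inequality give

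$$\Pr\big(n\|A_Ju\|^2>K^2s\|u\|^2\big)\le2^{|J|}e^{-s}.\tag{3}$$

A $\frac12$-net of the unit sphere with at most $5^n$ points now gives a).

For b), we use a theorem of Bobkov and Chistyakov [16] (see also [17, eq. (67)]). If $X_i$ are independent random vectors in $\mathbf R^n$, and $\mathcal M$ denotes the essential supremum of the density, then

$$\mathcal M\Big(\sum X_i\Big)^{-2/n}\ge e^{-1}\sum\mathcal M(X_i)^{-2/n}.$$

So for a unit vector $\delta$, the density of $\sum\delta_iz_i$ is at most $(\sqrt eK)^n$. Multiplying by the volume of a ball gives

$$\Pr(\|A^T\delta\|\le s)\le(Cs)^n.\tag{4}$$

Take a $(\sigma/C_0)$-net of the unit sphere on each admissible support. The probability that $\|A^T\delta\|\le2\sigma$ at some net point is at most $2^N(3C_0/\sigma)^{(1-\varepsilon)n}(2C\sigma)^n$. This tends to zero for small $\sigma$, which with a) proves the first claim.

To obtain (2), apply the first claim to the part of $\delta$ on $B$ and on the $\lfloor\varepsilon n\rfloor$ largest entries outside $B$. The remaining part has norm at most $\|\delta_{B^c}\|_1/\sqrt{\lfloor\varepsilon n\rfloor}$.

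For c), we may enlarge $C_0$. Consider first the soft margin, where $\|\alpha^*\|_1\le\gamma N$. Let $w$ be $w^*$ or $w^{-i}$. At most $\|Aw\|^2+1$ of its $N$ multipliers differ from $\gamma$, so

$$\|\gamma A^T\mathbf 1-w\|\le\gamma C_0(C_0\|w\|+1).$$

By (4), $\|A^T\mathbf 1\|\ge c\sqrt n$ with probability tending to one. Hence $\|w\|\ge c\sqrt n$.

For the hard margin, $\|Aw\|^2\ge N-1$ gives the lower bound, and $\|\alpha^*\|_1=\|w^*\|^2$. Suppose that $\|w^*\|\ge\sqrt n$. Then (2), with $B=\emptyset$ and $\varepsilon=1/8$, gives $\|\alpha^*\|\le C\|w^*\|^2/\sqrt n$. For fixed $\zeta>0$, A2 implies that, with probability tending to one,

$$\#\{i:\theta_0^Tz_i\le\zeta\}\le2K\zeta N.\tag{5}$$

For small $\zeta$, the Cauchy–Schwarz inequality shows that these indices carry at most half of $\|\alpha^*\|_1$. Therefore $\|w^*\|\ge\theta_0^Tw^*\ge\zeta\|w^*\|^2/(2\sqrt n)$, that is, $\|w^*\|\le2\sqrt n/\zeta$. ∎

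Let $\Omega$ be the event that a) and c) hold. The distance of vector $i$ from a tie between SV and non-SV is

$$d_i=\alpha_i^*+(\mu_i-1)_+.$$

For the soft margin, we also put $d_i'=\gamma-\alpha_i^*+(1-\mu_i)_+$.

*Lemma 4—Few Near Ties:* For all $\eta>0$, we have $\Pr(\Omega,\ d_i\le\eta)\le C\eta$ and $\Pr(\Omega,\ d_i'\le\eta)\le C\eta+o(1)$. Here $C$ depends only on $K$.

*Proof:* We may assume $\eta<\gamma$. Condition on the rows other than $i$, with $\|w^{-i}\|\ge\sqrt n/C_0$. By A2, the density of $v_i$ is at most $KC_0$.

Let $w[b]$ minimize $P_{[N]\setminus\{i\}}(w)-b^Tw$. By strong convexity, $w[b]$ is 1-Lipschitz in $b$. Also $w[0]=w^{-i}$ and $w[\alpha_i^*a_i]=w^*$. If $d_i\le\eta$, then $\mu_i\ge1$, and on $\Omega$

$$|v_i|\le|\mu_i-1|+\|a_i\|^2\alpha_i^*\le C_0^2\eta.$$

This proves the first bound.

In the same way, $d_i'\le\eta$ implies $|f(a_i)-v_i|\le C_0^2\eta$, where $f(a)=a^T(w[\gamma a]-w[0])$. The function $f$ is $2\gamma C_0$-Lipschitz on the ball of radius $C_0$. Extend it from this ball to $\mathbf R^n$ with the same Lipschitz constant. By A3, $f(a_i)$ then has variance $O(1/n)$, so it is within $n^{-1/4}$ of its mean with probability $1-o(1)$. The density bound for $v_i$ finishes the proof. ∎

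As many as $n$ vectors can lie on the margin, and (2) would then be useless. The next lemma excludes this.

*Lemma 5—The Margin Is Not Saturated:* For every $p>0$ there is $0<\varepsilon<1/12$ such that, for every $\eta>0$,

$$\limsup_{n\to\infty}\Pr\big(|F_\eta|\ge(1-3\varepsilon)n\big)\le p.$$

*Proof:* We choose constants $k,\Gamma,\zeta,\varepsilon$ in this order. Let $\mathcal E$ be the event that the conclusions of Lemma 3 hold and $|F_\eta|\ge(1-3\varepsilon)n$. On $\mathcal E$, fix $F\subseteq F_\eta$ of size $\lceil(1-3\varepsilon)n\rceil$. Add $k$ fresh training vectors, let $w'$ be the new optimum, and put $u=w'-w^*$.

Let $\mathcal E_1$ be the event that some fresh vector has multiplier above $\Gamma$ or norm above $C_0$. We may take $C_0$ large enough for Lemma 3 to apply to the enlarged sample. Exchangeability then gives

$$\Pr(\mathcal E_1)\le kC_0K/\Gamma+o(1).$$

The sum $b$ of the fresh vectors, weighted by their multipliers, is a subgradient of $P$ at $w'$. Outside $\mathcal E_1$, we have $\|b\|\le R:=k\Gamma C_0$, so $P(w')-P(w^*)\le R\|u\|$. Lemma 1d) gives

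$$\|u\|\le2R,\qquad\|A_Fu\|_1\le2R^2/\eta.\tag{6}$$

Write a fresh vector as $a=a^\perp+A_F^T\beta$, with $A_Fa^\perp=0$. Then (6) implies

$$|a^Tu|\le2R\|a^\perp\|+2R^2\|\beta\|_\infty/\eta.\tag{7}$$

Condition on an original sample in $\mathcal E$. By A1, $\mathbf E\|a^\perp\|^2\le3\varepsilon K^2$. Each entry of $\beta$ is the inner product of $a$ with a fixed vector of norm at most $1/\sigma$. So $\|\beta\|_\infty\to0$ in probability, uniformly on $\mathcal E$.

Choose $\zeta$ small and then $\varepsilon$ small. For large $n$, with conditional probability at least $1/2$, every fresh vector satisfies $|a^Tw^*-1|>2\zeta$ and makes the right side of (7) at most $\zeta$.

Suppose this happens and $\mathcal E_1$ does not. Then the set $\{i:|a_i^Tw'-1|\le\zeta\}$ contains no fresh vector. By (6), it contains all but $O(1)$ elements of $F$, hence at least $n/2$ vectors. By exchangeability, a set so defined has both properties with probability at most $(1-1/(3K))^k$. Consequently,

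$$\tfrac12\Pr(\mathcal E)\le(1-1/(3K))^k+kC_0K/\Gamma+o(1).$$

Taking $k$ and then $\Gamma$ large proves the lemma. ∎

We now collect the properties used in the rest of the paper.

*Proposition 1:* For every $p>0$ there is $C$ such that, for large $n$, the following hold together with probability at least $1-p$.

- **R1.** The event $\Omega$ occurs.
- **R2.** $\#\{i:d_i\le\eta\}\le Cn\eta\log^2(e/\eta)$ for all $0<\eta\le1$.
- **R3.** $\|\alpha(S)-\alpha^*\|^2\le Cg(S)$ for all $S\subseteq[N]$.
- **R4.** For all disjoint $J,J'$ with $j=|J|+|J'|\ge1$, the vector $u=w([N]\setminus(J\cup J'))-w([N]\setminus J')$ satisfies
$$\|A_{J'}u\|^2\le C\,\frac jn\log\frac{eN}j\,\|u\|^2.$$

*Proof:* It suffices to make each failure probability arbitrarily small. R1 follows from Lemma 3.

For R2, apply Lemma 4 and Markov's inequality at $\eta=2^{-k}$, with threshold $Cn2^{-k}(k+1)^2$, and sum over $k\ge0$.

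For R3, take $\varepsilon$ from Lemma 5 and let $B=\{i:|\mu_i-1|\le\eta\}$. Each $i\in B\setminus F_\eta$ has $d_i\le2\eta$ or $d_i'\le2\eta$. By Lemma 4, a small constant $\eta$ leaves at most $\varepsilon n$ such indices, with probability as close to one as we wish. Then $|B|\le(1-2\varepsilon)n$.

For $\delta=\alpha(S)-\alpha^*$, Lemma 1c) gives $\|A^T\delta\|^2\le2g(S)$ and $\|\delta_{B^c}\|_1\le g(S)/\eta$. Since $g(S)\le C_0n$, inequality (2) gives R3.

In R4, the vector $u$ is independent of the rows in $J'$. There are at most $(2eN/j)^j$ pairs of total size $j$. Apply (3) with $s=5j\log(eN/j)$. The total failure probability is at most

$$\sum_{j=1}^N4^j(eN/j)^{-4j}\le\sum_{j=1}^N(eN/j)^{-2j}\le1/N.\qquad∎$$

We call a sample with these properties *regular*. Define the additive *mass*

$$M(J)=\sum_{i\in J}\big((\alpha_i^*)^2+|\mu_i-1|\alpha_i^*\big).$$

On a regular sample,

$$c\,M(S^c)\le g(S)\le C\,M(S^c).\tag{8}$$

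The left inequality follows from R3 and Lemma 1c). The right one follows by applying Lemma 1c) to the restriction of $\alpha^*$ to $S$. Moreover, Lemma 1b), the Cauchy–Schwarz inequality, and R3 give

$$g(S)\le C\sum_{i\notin S}(1-a_i^Tw(S))_+^2.\tag{9}$$

## IV. PROOF OF CONVERGENCE SPEED

### A. Upper Bounds

*Lemma 6—Initial Phase:* For every $\varphi_0>0$ there is $t_0\ge D$, independent of $n$, such that on a regular sample every exchange scheme has $g^{t,l}\le n\varphi_0$ for all $l$ and all $t\ge t_0$.

*Proof:* Let $\bar g_t=\max_lg^{t,l}$. Every site has an in-neighbor, so $\bar g_t$ is nonincreasing by Lemma 1a).

Fix $l$ and $t\ge D$. For $m\ne l$, put $s_m=t-\operatorname{dist}(m,l)$. Lemma 1a) along a shortest path and the Cauchy–Schwarz inequality give

$$\|w^{t,l}-w^{s_m,m}\|^2\le2D(\bar g_{t-D}-g^{t,l}).$$

By Lemma 2a), each $i\notin S^{t,l}$ has $a_i^Tw^{s_m,m}\ge1$ for some $m$. Hence (9) gives

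$$g^{t,l}\le C\sum_{m\ne l}\|A(w^{t,l}-w^{s_m,m})\|^2\le C(\bar g_{t-D}-g^{t,l}).$$

Thus $\bar g_t\le\frac C{1+C}\bar g_{t-D}$, while $\bar g_0\le C_0n$. ∎

The next lemma is the key step. It holds for all working sets at once, so we need not track how a working set depends on the data.

*Lemma 7—Withheld Mass Is of Higher Order:* On a regular sample, for all sufficiently small $\varphi>0$ and all $S$,

$$g(S)\le n\varphi\quad\Longrightarrow\quad M(S\setminus V(S))\le Cn\varphi^{4/3}\log^3(1/\varphi).$$

*Proof:* Define

$$J=\{i\notin S:a_i^Tw(S)<1\},\qquad J'=(S\setminus V(S))\cap V^*,\qquad j=|J|+|J'|.$$

We must bound $M(J')$, and we may assume $J'\ne\emptyset$.

Put $S_1=[N]\setminus(J\cup J')$ and $S_2=[N]\setminus J'$. The vector $\alpha(S)$ satisfies the KKT conditions for $S_1$, so $w(S_1)=w(S)$ and $g(S_1)=g(S)$. By Lemma 1a), the vector $u=w(S_1)-w(S_2)$ has $\|u\|^2\le2n\varphi$.

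For $i\in J'$, we have $a_i^Tw(S_1)\ge1$, and therefore $1-a_i^Tw(S_2)\le a_i^Tu$. By (8), (9), and R4,

$$M(J')\le Cg(S_2)\le C\|A_{J'}u\|^2\le C\varphi\,j\log(eN/j).\tag{10}$$

It remains to bound $j$. Let $i\in J\cup J'$, so that $\alpha_i(S)=0$. If $\alpha_i^*>0$, then $d_i=|\alpha_i(S)-\alpha_i^*|$. Otherwise $i\in J$, and $d_i=\mu_i-1\le a_i^T(w^*-w(S))$. By R3 and Lemma 1a), it follows that $\sum_{i\in J\cup J'}d_i^2\le Cn\varphi$. Using R2 with $\eta=\varphi^{1/3}$, we get

$$j\le Cn\eta\log^2(e/\eta)+Cn\varphi/\eta^2\le Cn\varphi^{1/3}\log^2(1/\varphi).$$

Since $j\log(eN/j)$ is increasing for $j\le N$, substitution in (10) proves the lemma. ∎

*Theorem 1:* Assume A1–A3. For every $p>0$ there is $C$ such that, for large $n$, with probability at least $1-p$,

$$T\le\rho(G)\log_{4/3}\log n+C$$

simultaneously for all placements and all exchange schemes on $G$.

*Proof:* Work on a regular sample. Let $\kappa=4/3$, let $C_1$ be a large constant, and let $\varphi_0$ be small. With $t_0$ from Lemma 6, define

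$$\varphi_{r+1}=C_1\varphi_r^{\kappa}\log^4(1/\varphi_r),$$

$$t_l(0)=t_0,\qquad t_l(r+1)=\max_{m\ne l}\{t_m(r)+\operatorname{dist}(m,l)\}.$$

We claim that

$$g^{t,l}\le n\varphi_r\quad\text{for all }t\ge t_l(r).\tag{11}$$

The case $r=0$ is Lemma 6. Suppose that (11) holds for $r$, and let $t\ge t_l(r+1)$. Lemma 2a) covers the complement of $S^{t,l}$ by $L-1$ sets $S^{s,m}\setminus V^{s,m}$ with $s\ge t_m(r)$. Lemma 7 bounds the mass of each set, and (8) gives (11) for $r+1$.

By (1), $t_l(r)\le t_0+\rho r+LD$. Put $\lambda_r=\log(1/\varphi_r)$. If $\lambda_0$ is large enough, induction gives

$$\lambda_{r+1}\ge\kappa\lambda_r(1-\lambda_r^{-1/2})\ge\tfrac54\lambda_r.\tag{12}$$

For large $\lambda_0$, we then have $\prod_r(1-\lambda_r^{-1/2})\ge1/2$, and so $\lambda_r\ge\kappa^r$.

For $r=\lceil\log_\kappa(6\log n)\rceil$, the gap in (11) is at most $n^{-5}$. By R3, a vector missing from the working set then has $\alpha_i^*\le Cn^{-5/2}$. But R2 at $\eta=n^{-2}$ shows that every global SV has $\alpha_i^*>n^{-2}$ when $n$ is large. So the working set contains $V^*$, and its classifier is $w^*$. ∎

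With relaying, only its owner can withhold a vector. Lemma 2c) then replaces the union bound in R4 and improves the exponent.

*Theorem 2:* Assume A1–A3, and let the placement be independent of the data. For every $p>0$ there is $C$ such that, for large $n$, the relaying DPSVM satisfies

$$T\le\rho(G)\log_{3/2}\log n+C$$

with probability at least $1-p$.

*Proof:* Fix $m$, $t$, and a small $\varphi$. For $i\in I_m$, let $\tilde w^{t,m}$ be as in Lemma 2c), and put $u_i=\tilde w^{t,m}-w^{-i}$. Both $u_i$ and $w^{-i}$ are independent of $a_i$. Define

$$Y_i=v_i^2\,\mathbf 1\big\{0<v_i<a_i^Tu_i,\ \ \|u_i\|^2\le2n\varphi,\ \ \|w^{-i}\|\ge\sqrt n/C_0\big\}.$$

Suppose that the sample is regular, $g^{t,m}\le n\varphi$, and $i\in U^{t,m}$. Then $\tilde w^{t,m}=w^{t,m}$ and $v_i<a_i^Tu_i$. Lemma 1a) gives $\|u_i\|^2\le2n\varphi$. By (8) and (9) for $S=[N]\setminus\{i\}$,

$$M(\{i\})\le C(v_i)_+^2=CY_i.$$

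Split $Y_i$ according to whether $v_i\le\tau:=\sqrt\varphi\log(1/\varphi)$. The density bound for $v_i$ controls the first part, and the sub-Gaussian tail of $a_i^Tu_i$ controls the second. This gives

$$\mathbf EY_i\le C\tau^3+C\varphi\,e^{-c\log^2(1/\varphi)}\le C\tau^3.$$

Hence $\sum_{i\in I_m}Y_i\le n\varphi^{3/2}\log^4(1/\varphi)$, except with probability $C/\log(1/\varphi)$.

Now use the sequences in the proof of Theorem 1 with $\kappa=3/2$. They are deterministic, so we may apply the last bound at $t=t_m(r)$ and $\varphi=\varphi_r$ for all $m$ and $r$. By (12), the failure probabilities sum to at most $C/\lambda_0$, which can be made arbitrarily small.

Outside these failures, (11) for $r$ implies

$$M(U^{t_m(r),m})\le Cn\varphi_r^{3/2}\log^4(1/\varphi_r).$$

By Lemma 2b), these sets cover the complement of $S^{t,l}$ for $t\ge t_l(r+1)$. So (8) gives (11) for $r+1$. The proof ends as before. ∎

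### B. Lower Bound

This subsection concerns the *Gaussian model*:

- $\gamma=\infty$;
- $x\sim\mathcal N(0,\Sigma)$ with eigenvalues in $[1/K,K]$, and $y=\operatorname{sign}(\theta_0^Tx)$;
- the placement is fixed, with $|I_l|\ge N/K$ for all $l$.

The algorithm is the DPSVM, with or without relaying.

The entries of $\alpha^*$ are exchangeable. Given their multiset, $\|\alpha^*_{I_l}\|_1$ has mean at least $\|\alpha^*\|_1/K$ and variance at most $\|\alpha^*\|^2$. On a regular sample, the mean is at least $cn$, and the variance is at most $Cn$ by R3 with $S=\emptyset$. By Chebyshev's inequality, we may therefore add

$$\|\alpha^*_{I_l}\|_1\ge cn\quad\text{for all }l\tag{13}$$

to the definition of regularity, at a cost of $o(1)$ in probability. We also add (5) for a sufficiently small constant $\zeta$.

Fix $m$ and $t$. Let $U=U^{t,m}$ and $S^\circ=[N]\setminus U$, with solutions $\alpha^\circ$ and $w^\circ$. For $\eta>0$, define

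$$\mathcal R_\eta=\{a:\ a^Tw^{s,m}>1\text{ for all }s\le t,\ \ a^Tw^\circ\le1-\eta\}.$$

A vector in this region has never looked useful to site $m$, yet it violates $w^\circ$. Let $\pi_\eta$ be the probability that a fresh vector lies in $\mathcal R_\eta$.

*Lemma 8—Room for Hidden Vectors:* There are constants $b,C>0$ with the following property. Let the sample be regular and let $\varphi$ be sufficiently small. If $g^{t,m}\ge n\varphi$ and $g(S^\circ)\le n\varphi/2$, then

$$\pi_\eta\ge\sqrt\varphi\,e^{-C(t+1)^2}\qquad\text{for }\eta=b^{t+2}\sqrt\varphi/8.$$

*Proof:* For $s\le t$, the sets $S^s=S^{s,m}\setminus U$ are nested, lie in $S^\circ$, and have classifiers $w^{s,m}$. Put

$$\omega=w^\circ/\sqrt n,\qquad u_s=(w^{s,m}-w^\circ)/\sqrt n,\qquad \xi_s^2=(h(S^\circ)-h(S^s))/n.$$

The hypotheses give $\xi_s^2\ge\varphi/2$ and $g(S^\circ)\le g(S^s)\le2n\xi_s^2$. By Lemma 1a) and R3,

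$$\|u_s\|\le\sqrt2\,\xi_s,\qquad\|\alpha^\circ-\alpha(S^s)\|\le C\sqrt n\,\xi_s.$$

We first find a direction that is positive on every $u_s$. Let $f_s=-\sum_{i\notin S^s}\alpha_i^\circ a_i$, so that $\|f_s\|\le C\sqrt n\,\xi_s$. For the hard margin, every SV lies on the margin. Hence, for $s\le s'\le t$,

$$\sqrt n\,f_s^Tu_{s'}=\sum_{i\notin S^s}\alpha_i^\circ(1-a_i^Tw^{s',m})\ge\sum_i\alpha_i^\circ(1-a_i^Tw^{s',m})\ge n\xi_{s'}^2.$$

The first inequality uses $S^s\subseteq S^{s'}$, and the second is Lemma 1b).

The unit vectors $e_s=f_s/\|f_s\|$ therefore satisfy $e_s^Tu_s\ge c\xi_s$, and $e_s^Tu_{s'}\ge0$ for $s'>s$. Put $\bar e=\sum_{s=0}^tb^{s+1}e_s$ and $\beta=b^{t+2}$. For a small constant $b$, we have $\|\bar e\|\le2b$ and

$$\bar e^Tu_s\ge b^{s+1}\xi_s(c-2\sqrt2\,b)\ge\beta\xi_s.\tag{14}$$

Next we find a base point on the margin. By (13) and R3, $\|\alpha^\circ_{I_m}\|_1\ge cn$ and $\|\alpha^\circ\|\le C\sqrt n$. Hence the average

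$$\bar z=\sum_{i\in I_m}\alpha_i^\circ z_i\Big/\|\alpha^\circ_{I_m}\|_1$$

has $\|\bar z\|\le C$. The vectors in this average are SVs of $S^\circ$ and lie in every $S^s$. So $\bar z^T\omega=1$ and $\bar z^Tu_s\ge0$. The indices in (5) carry at most half of the weight, so $\theta_0^T\bar z\ge\zeta/2$.

Let $E=\operatorname{span}(\theta_0,\omega,u_0,\dots,u_t)$, of dimension $j\le t+3$. Consider the points $z=\lambda\bar z+\bar e+q$ with

$$q\in E\cap\omega^\perp,\qquad\|q\|\le\beta/4,\qquad1-2\eta\le\lambda+\bar e^T\omega\le1-\eta.$$

Since $\|\omega\|\le C$, a small $b$ ensures $1/2\le\lambda\le2$, $\|z\|\le C$, and $\theta_0^Tz>0$. By (14), $z^Tu_s\ge\beta\xi_s/2>2\eta$. Thus $z/\sqrt n\in\mathcal R_\eta$.

Membership in $\mathcal R_\eta$ depends only on the projection onto $E$. The projections of the above points have $j$-dimensional volume at least $(\eta/C)(\beta/(2\sqrt j))^{j-1}$. Because $\theta_0\in E$, the projection of a fresh $z$ has twice a Gaussian density on the half-space $\theta_0^Tz>0$. This density is at least $c^j$ at these points. Multiplying the two bounds proves the lemma. ∎

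The region $\mathcal R_\eta$ depends on the data, so we must still show that the data populate it. Let $X_\eta=\#\{i\in U:a_i^Tw^\circ\le1-\eta\}$.

*Lemma 9—The Room Is Occupied:* For deterministic $\eta,q,\pi>0$,

$$\Pr(X_\eta\le q,\ \pi_\eta\ge\pi)\le\frac{q+1}{\pi|I_m|}.$$

*Proof:* Give site $m$ one fresh vector. If it lies in $\mathcal R_\eta$, then by Lemma 2c) it joins $U$, and $S^\circ$ does not change. It is then one of exactly $X_\eta+1$ vectors counted in the enlarged run.

The vectors of site $m$ are exchangeable. So the probability that the fresh vector is counted, and that the count is at most $q+1$, is at most $(q+1)/(|I_m|+1)$. By the first paragraph, the same probability is at least $\pi\Pr(X_\eta\le q,\ \pi_\eta\ge\pi)$. ∎

*Theorem 3:* In the Gaussian model, the DPSVM with or without relaying satisfies

$$T\ge\rho(G)\log_{3/2}\log n-O(\log\log\log n)$$

with probability tending to one.

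*Proof:* Let $m_0,m_1,\dots$ run repeatedly through a tour that attains $\rho$. Put $t_0=0$ and $t_{r+1}=t_r+\operatorname{dist}(m_r,m_{r+1})$, so that $t_r\ge\rho r-LD$. Define

$$\Lambda=(\log\log n)^3,\qquad\varphi_0=e^{-\Lambda},\qquad\varphi_{r+1}=\varphi_r^{3/2}e^{-\Lambda}.$$

Then $\log(1/\varphi_r)=3\Lambda(3/2)^r-2\Lambda$. So $\varphi_r\ge1/n$ for all

$$r\le r_*=\big\lfloor\log_{3/2}\big(\log n/(3\Lambda)\big)\big\rfloor.$$

We show by induction that $g^{t_r,m_r}\ge n\varphi_r$ for $r\le r_*$, on regular samples outside an event of probability $o(1)$. For $r=0$, apply (13) at a site other than $m_0$. With R3, it gives $g^{0,m_0}\ge cn$.

For the inductive step, take $m=m_r$ and $t=t_r$. By Lemma 2b), $S^{t_{r+1},m_{r+1}}\subseteq S^\circ$. It therefore suffices to prove $g(S^\circ)\ge n\varphi_{r+1}$. This is clear if $g(S^\circ)>n\varphi_r/2$.

Otherwise, Lemma 8 applies with $\varphi=\varphi_r$. Let $\eta$ be as in that lemma, and let $\pi$ be its deterministic lower bound on $\pi_\eta$. Since $t=O(\log\log n)$, we have $\pi\ge n^{-1/2-o(1)}$. By Lemma 9, $X_\eta>\pi|I_m|/\log n$, outside an event of probability at most $2/\log n$.

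Each counted vector has $a_i^T(w^*-w^\circ)\ge\eta$. So Lemma 1a) gives, for large $n$,

$$g(S^\circ)\ge\frac{X_\eta\,\eta^2}{2C_0^2}\ge\frac{n\varphi_r^{3/2}e^{-C(t+1)^2}}{\log n}\ge n\varphi_{r+1}.$$

The exceptional events have total probability at most $2r_*/\log n=o(1)$. Outside them, $T>t_{r_*}\ge\rho r_*-LD$. This bound does not involve the failure probability $p$ of Proposition 1, which was arbitrary. ∎

*Corollary 1:* In the Gaussian model,

$$\frac{T}{\log\log n}\longrightarrow\frac{\rho(G)}{\log(3/2)}\quad\text{in probability}$$

for the relaying DPSVM on every SCN, and for the DPSVM on the fully connected network.

*Proof:* Combine Theorems 2 and 3. ∎

## V. NETWORK CONFIGURATION

### A. Tour Means

Table I lists $\rho$ for the topologies of [2] and for one further sparse network.

TABLE I
TOUR MEANS OF NETWORK CONFIGURATIONS

| Topology | Edges | $\rho$ |
|---|---|---|
| Fully connected | $L(L-1)$ | $1$ |
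| Any network of diameter two | varies | at most $2$ |
| Directed triangles sharing one hub, $L\ge5$ | $3(L-1)/2$ | $3$ |
| Binary cascade, $L=2^k-1$ | $(3L-1)/2$ | $k$ |
| Ring | $L$ | $L-1$ |

For the ring, visit the sites in reverse order.

In the cascade, children send to their parent and the root sends to all leaves. If $\ell(m)$ is the height of site $m$, then $\operatorname{dist}(m,l)\le k+\ell(l)-\ell(m)$. The heights cancel along a tour, and a tour of two leaves attains $k$. The same argument applies to the triangles, with $\ell$ the distance from the hub and $3$ in place of $k$.

### B. Comparison of Topologies

Since $\log(3/2)/\log(4/3)<1.41$, Theorems 1 and 3 give a criterion for the unmodified algorithm.

*Corollary 2:* In the Gaussian model, if $\rho(G')\ge1.41\rho(G)$, then the DPSVM needs fewer rounds on $G$ than on $G'$, with probability tending to one.

Thus every network of diameter two beats the binary cascade once $L\ge7$. If edges are drawn independently with probability $d$, the diameter exceeds two with probability at most $L^2(1-d)(1-d^2)^{L-2}$. For the parameters $L=15$ and $d=0.76$ used in [2], this is below $10^{-3}$.

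The tour means are then at most $2$ for the random network and $4$ for the cascade. For evenly distributed data, [2, Table III] reports 8 and 16 iterations. Those data lie outside our model, so this agreement is only an illustration.

Density alone does not determine the speed. The triangle network has fewer edges than the cascade and beats it for $L\ge31$. In contrast, take the edges $l\to l+1$ together with all edges $l\to m$ for $m<l$. This network has more than half of all possible edges, but the tour through sites $1$ and $L$ shows that $\rho\ge L/2$.

### C. The Original Cascade SVM

Theorem 1 does not require sites to keep the vectors they receive. It therefore applies to the cascade SVM of [1], in which only the leaves own data and each inner site trains on the SVs of its children. One pass takes $k=\rho$ rounds. Under A1–A3, the cascade SVM is thus exact after $\log_{4/3}\log n+C$ passes, with probability at least $1-p$.

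## VI. CONCLUSION AND FUTURE RESEARCH

We have determined the order of the number of rounds of SV exchange on random high-dimensional data, and its dependence on the network. The findings and their limits are as follows.

- Every exchange scheme reaches the exact optimum within $\rho\log_{4/3}\log n+O(1)$ rounds, for every placement and even when the Gram matrix is singular.
- In the Gaussian model, the order $\rho\log\log n$ is necessary for the DPSVM on every SCN.
- The leading constant is exact with relaying and on the fully connected network. For the unmodified DPSVM on other networks, a factor of at most $1.41$ remains between the two bounds.
- The lower bound is proved only for the hard margin.
- The additive constants depend on the network, on $K$, and on the failure probability. Growing networks, unbounded $N/n$, a bias term, and nonlinear kernels are left for future research.
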